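\documentclass[]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Recovering a failure probability from its sensitivity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density modification based sensitivity indices describe the relative change of a failure probability $P$ when the distribution of one input is perturbed. Being ratios, they seem to say little about the size of $P$, and for a general model they give no lower bound on it.
This paper shows that the situation is different when the model is monotone in each of its $d$ independent inputs. The indices then determine $P$ exactly if $d=2$, and within a factor of order $(\log 1/P)^{d-2}$ in general, through explicit two-sided bounds.
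This order is optimal. We construct pairs of monotone models whose indices coincide exactly, for every input and every perturbation, and whose failure probabilities differ by such a factor.
The logarithm of the largest possible factor is obtained to first order, uniformly in $d$.
The bounds are examined on analytical test cases, and consequences for Sobol' indices are given.
\end{abstract}

\section{Introduction}

A structural reliability study usually has two outcomes. The first is the probability that the system fails. The second is a sensitivity analysis, which tells how this probability would move if the inputs had been modelled differently. This paper is about how much of the first is contained in the second.

We consider a failure function $G:\mathbb{R}^d\to\mathbb{R}$, $d\geq2$, and a vector $\mathbf{X}=(X_1,\dots,X_d)$ of independent inputs with densities $f_i$ and distribution functions $F_i$. The failure domain is $A=\{G<0\}$, and its probability $P=P_A$ is assumed positive. Lema\^itre \emph{et al.} \cite{lemaitre} replace one density $f_i$ by a perturbed density $f_{i\delta}$, which turns $P$ into $P_{i\delta}$. Their density modification based reliability sensitivity index (DMBRSI) is
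\[
S_{i\delta}=\Big[\frac{P_{i\delta}}{P}-1\Big]\1_{\{P_{i\delta}\geq P\}}+\Big[1-\frac{P}{P_{i\delta}}\Big]\1_{\{P_{i\delta}<P\}} .
\]
The analysis produces one curve $\delta\mapsto S_{i\delta}$ for each input and each type of perturbation. The approach has since been extended to other perturbations and other quantities of interest (\cite{perrin,gauchy,ketema}).

Several earlier works relate relative sensitivities to the probability itself. Dupuis \emph{et al.} \cite{dupuis} bound the derivatives of $\log P$ in terms of $\log(1/P)$, for arbitrary events. Read backwards, this is an upper bound on $P$. For monotone events, an inequality in the other direction follows from the closure theorem for increasing failure rate average distributions (\cite{block}). Its Boolean counterpart is the edge-isoperimetric inequality (\cite{kahn}). Put together, these two results locate $P$ within a factor of order $(\log1/P)^d$. Monotonicity has also been used to bound $P$ from the positions of the simulated points (\cite{bousquet}), which is information of a different kind.

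There is also a tomography literature on sets determined by their one-dimensional marginals (\cite{lorentz,fishburn,kemperman,gutmann,yang}). There the marginals are not normalised, so the measure of the set is part of the data. The DMBRSI give only the normalised marginals, and the measure becomes the unknown.

This leads to a question that, to our knowledge, has not been considered: \emph{if two models have the same sensitivity curves, how different can their failure probabilities be?} Without an assumption on the models, the ratio is arbitrary. For monotone models, such as the hyperplane and flood models of \cite{lemaitre}, the answer has three parts. Write $e^{-L}$ for the larger of the two probabilities.
\begin{itemize}
\item With two inputs the probabilities are equal, and they are given by an explicit formula.
\item With a fixed number $d\geq3$ of inputs, the largest possible ratio is of exact order $L^{d-2}$.
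\item As $L\to\infty$, the logarithm of the largest ratio has an explicit equivalent, valid uniformly in $d$. It reduces to $\sqrt{2dL}$ when $d$ is much larger than $L$.
\end{itemize}
The upper bounds come from a short entropy argument. The main work is to show that they are sharp, since this requires very different monotone domains whose curves agree exactly.

Section \ref{sec:curves} identifies the information carried by the curves and introduces the perturbation that we need. Section \ref{sec:bounds} defines the bounds and states their optimality. Section \ref{sec:cases} treats test cases and makes a comparison with Sobol' indices. The scope of the results and some open problems are discussed in Section \ref{sec:disc}. The longer proofs are in the appendices.

\section{Input perturbations and sensitivity curves}\label{sec:curves}

As in \cite{lemaitre}, a perturbed density is required to vanish wherever $f_i$ does. Let $q_i$ be the density of $X_i$ given failure. By independence,
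\begin{equation}\label{eq:ratio}
q_i(x)=\frac{\Pb(\mathbf{X}\in A\mid X_i=x)}{P}\,f_i(x),\qquad
\frac{P_{i\delta}}{P}=\int\frac{f_{i\delta}(x)}{f_i(x)}\,q_i(x)\,dx .
\end{equation}

\begin{definition}
Two failure domains are \emph{twins} if they have the same index $S_{i\delta}$ for every input $i$ and every perturbed density $f_{i\delta}$.
\end{definition}

\begin{proposition}\label{prop:twins}
Two domains are twins if and only if they have the same densities $q_1,\dots,q_d$. If each $X_i$ has a finite moment generating function near $0$, it is enough that their mean shifting curves coincide near the nominal means.
\end{proposition}

Indeed, $S_{i\delta}$ is a strictly increasing function of $P_{i\delta}/P$, so the first claim follows from (\ref{eq:ratio}). For a mean shift, $f_{i\delta}(x)\propto e^{\lambda x}f_i(x)$. The ratio $P_{i\delta}/P$ is then the quotient of the moment generating functions of $q_i$ and $f_i$ at $\lambda$, and its values near $\lambda=0$ determine $q_i$.

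\begin{proposition}\label{prop:thin}
For every $c\in(0,1)$, a domain of probability $P$ has a twin of probability $cP$.
\end{proposition}

This is a consequence of a theorem of Gutmann \emph{et al.} \cite{gutmann}: every measurable function from $[0,1]^d$ to $[0,1]$, $d\geq 2$, has the same one-dimensional marginals as some indicator function. We apply it to $c\1_A$ in the variables $F_i(X_i)$. Some structure is therefore needed.

\paragraph*{Monotone models}
A domain $A$ is \emph{monotone} if, for each $i$, the function $\1_A$ is either nondecreasing in $x_i$ or nonincreasing in $x_i$. This holds as soon as $G$ is monotone in each input. We set
\[
Y_i=-\log\big(1-F_i(X_i)\big)\ \text{ in the first case},\qquad Y_i=-\log F_i(X_i)\ \text{ in the second}.
\]
The $Y_i$ are independent standard exponential variables, and failure is an increasing event in $\mathbf{Y}$.

\paragraph*{Hazard shifting}
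We apply the minimum Kullback-Leibler (KL) rule of \cite{lemaitre} to the constraint that $Y_i$ has mean $1+\delta$, with $\delta>-1$. The solution makes $Y_i$ exponential with this mean. Its likelihood ratio and its divergence are
\begin{equation}\label{eq:hazard}
\frac{f_{i\delta}(X_i)}{f_i(X_i)}=\frac{1}{1+\delta}\exp\Big(\frac{\delta Y_i}{1+\delta}\Big),\qquad
KL(f_{i\delta},f_i)=I(\delta):=\delta-\log(1+\delta).
\end{equation}
Two numbers will be attached to each input:
\[
s_i=\frac{\partial S_{i\delta}}{\partial\delta}\Big|_{\delta=0}=\E[Y_i\mid \mathbf{X}\in A]-1,\qquad D_i=KL(q_i,f_i).
\]
Both are finite, because $q_i\leq f_i/P$. We call $s_i$ the \emph{slope} of input $i$ and write $\bar s=(s_1+\dots+s_d)/d$.

Monotone twins have the same $s_i$ and $D_i$. This is clear if they are monotone in $x_i$ in the same direction. Otherwise $q_i/f_i$ is both nondecreasing and nonincreasing, so $q_i=f_i$ and $s_i=D_i=0$ for both domains.

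\section{Definition, estimation and optimality of the probability bounds}\label{sec:bounds}

The bounds rest on the following lemma, whose proof is given in Appendix \ref{app:bounds}.

\begin{lemma}\label{lem:sum}
For a monotone domain, $0\leq I(s_i)\leq D_i\leq s_i$ for all $i$, and for every $j$,
\begin{equation}\label{eq:sum}
s_j+\sum_{i\neq j}D_i\ \leq\ \log\frac1P\ \leq\ D_j+\sum_{i\neq j}s_i .
\end{equation}
\end{lemma}

Taking the best $j$ on each side gives two quantities that depend only on the sensitivity curves.

\begin{definition}
With $h_i=s_i-D_i$ and $h^*=\max_ih_i$, set
\[
\underline P=\exp\Big(h^*-\sum_is_i\Big),\qquad \overline P=\exp\Big(-h^*-\sum_iD_i\Big).
\]
\end{definition}

For $L>0$, let $\sigma=\sigma(d,L)$ be the unique positive solution of
\begin{equation}\label{eq:sigma}
d\sigma-(d-1)\log(1+\sigma)=L .
\end{equation}

\begin{proposition}\label{prop:bounds}
For a monotone domain with $P\geq e^{-L}$,
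\[
\underline P\leq P\leq\overline P,\qquad \overline P/\underline P\leq(1+\bar s)^{d-2}\leq(1+\sigma)^{d-2}.
\]
The slopes alone give
\begin{equation}\label{eq:slopes}
e^{-d\bar s}\leq P\leq(1+\bar s)^{d-1}e^{-d\bar s}.
\end{equation}
\end{proposition}

The proof is given in Appendix \ref{app:bounds}. Three remarks can be made.

Firstly, for $d=2$ we obtain the identity
\[
\log(1/P)=s_1+D_2=D_1+s_2 .
\]
By (\ref{eq:ratio}) the probability of almost every section $\{x_2:(x_1,x_2)\in A\}$ is then known. These sections are half-lines, so the curves determine the monotone domain itself, up to a null set.

Secondly, the left inequality in (\ref{eq:slopes}) is the classical one recalled in the Introduction (\cite{block,kahn}). The bound of \cite{dupuis}, applied to a common hazard shift of all the inputs, gives the right inequality with the exponent $d$ in place of $d-1$. Monotonicity thus removes one power from the upper bound, and using the whole curves removes a second power from the ratio of the bounds.

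Thirdly, (\ref{eq:slopes}) is easy to estimate. The number $1+\bar s$ is the mean of $(Y_1+\dots+Y_d)/d$ given failure, and this variable has finite moments of all orders. Its average over independent failure points is therefore consistent and asymptotically normal. No further call to $G$ is needed, and the number of safe runs need not be known.

It remains to decide whether a better use of the curves could narrow the interval.

\begin{definition}
The \emph{ambiguity} $\R_d(L)$ is the supremum of $P_A/P_B$ over all pairs $(A,B)$ of monotone twins in dimension $d$ such that $P_A\geq e^{-L}$.
\end{definition}

The change of variables $X_i\mapsto F_i(X_i)$ shows that $\R_d(L)$ does not depend on the input densities. The next proposition is our main result.

\begin{proposition}\label{prop:main}
The ambiguity has the following properties.
\begin{enumerate}
\item[(i)] For all $d\geq2$ and $L>0$, one has $\R_d(L)\leq(1+\sigma(d,L))^{d-2}$.
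\item[(ii)] For each $d\geq3$ there is $c_d>0$ such that $\R_d(L)\geq c_dL^{d-2}$ for all $L>0$.
\item[(iii)] Uniformly in $d\geq3$,
\[
\frac{\log\R_d(L)}{(d-2)\log\big(1+\sigma(d,L)\big)}\ \xrightarrow[L\to\infty]{}\ 1 .
\]
\end{enumerate}
\end{proposition}

Part (i) follows from Proposition \ref{prop:bounds}, since twins have the same $\underline P$ and $\overline P$. Parts (ii) and (iii) are proved in Appendices \ref{app:fixed} and \ref{app:large}.

If $L/d\to\infty$ then $\sigma\sim L/d$, so (i) and (ii) give $\R_d(L)\asymp L^{d-2}$ for fixed $d$. If $L\to\infty$ and $L/d\to0$ then $\sigma\sim\sqrt{2L/d}$, so (iii) gives $\log\R_d(L)\sim\sqrt{2dL}$. In the latter regime the curves do not even determine the order of magnitude of $\log(1/P)$.

The twins behind (ii) have a simple interpretation. Call a set $\{\mathbf{Y}\geq \mathbf{y}\}$ a failure mode. One twin has of the order of $L^{d-1}$ dominant modes, and the other has of the order of $L$. The modes have comparable probabilities, and their corners are spread in the same way along each axis, so that perturbing one input at a time cannot count them. A fixed point argument turns this approximate agreement into an exact one.

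\section{Test cases}\label{sec:cases}

\subsection{Parallel system}

Let $A=\{Y_i\geq t_i\text{ for all }i\}$, with $t_i\geq0$. Then $s_i=D_i=t_i$ and $\underline P=P=\overline P$. In particular, every monotone domain has the same slopes as a parallel system, for which the left side of (\ref{eq:slopes}) is an equality.

\subsection{Hyperplane failure surface}

Let the inputs be standard exponential, so that hazard shifting coincides with mean shifting, and let $G(\mathbf{x})=t-\sum_ix_i$. With $e_r(t)=\sum_{k=0}^rt^k/k!$, one has as $t\to\infty$
\[
P=e^{-t}e_{d-1}(t),\qquad d\bar s=\frac{t^d}{(d-1)!\,e_{d-1}(t)}=t-(d-1)+o(1).
\]
The ratio of $P$ to the probability of the parallel system with the same slopes is thus equivalent to $(t/e)^{d-1}/(d-1)!$. The exponent $d-1$ in (\ref{eq:slopes}) is optimal when only the slopes are known.

Given failure, $X_i/t$ has density $t\,e_{d-2}(t(1-v))/e_{d-1}(t)$ at $v\in[0,1]$. This is at most $d-1$ and tends to $(d-1)(1-v)^{d-2}$. For $v>1$ the density is at most $e^{-t(v-1)}$. Since $1+h_i$ is the differential entropy of $X_i$ given failure, dominated convergence gives $h_i=\log\frac{t}{d-1}-\frac1{d-1}+o(1)$. Hence
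\[
\frac{\overline P}{P}\longrightarrow\frac{e^{d-2}\,(d-1)!}{(d-1)^{d-1}} .
\]
The limit is about $1.36$ for $d=3$ and $1.64$ for $d=4$. Here the conservative bound stays within a constant factor of $P$ however rare the failure. The bound $\exp(-\sum_iD_i)$, which does not use monotonicity, is too large by a factor of order $t$.

\subsection{The case studies of Lema\^itre et al.}

The Gaussian hyperplane model of \cite{lemaitre} has three active inputs and $P\simeq0.014$. Equation (\ref{eq:sigma}) with $d=3$ gives $\sigma\simeq2.2$, so its curves determine $P$ within a factor of about $3.2$ among monotone models. The flood model is monotone in its four inputs. With the reported estimate $P\simeq8.6\times10^{-4}$ one finds $\sigma\simeq2.76$, and the factor is less than $15$. These two figures are a priori bounds on $\overline P/\underline P$ that use only $d$ and $P$. The thresholded Ishigami function is not monotone, and the bounds do not apply to it.

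\subsection{Comparison with Sobol' indices}

In \cite{lemaitre} the DMBRSI are compared with the first order and total Sobol' indices $S_i$ and $S_{T_i}$ of the failure indicator. Assume $P<1$. By (\ref{eq:ratio}), as noted in \cite{li,perrin},
\[
S_i=\frac{P}{1-P}\Big(\int\frac{q_i^2}{f_i}-1\Big).
\]
For general models, computing total indices from failure points involves densities in dimension $d-1$ (\cite{ehre}). For monotone models, a single point of the curve is enough.

\begin{proposition}\label{prop:sobol}
For a monotone domain and the hazard shift with $\delta=-1/2$,
\[
(1-P)\,S_{T_i}=\frac{|S_{i\delta}|}{1+|S_{i\delta}|}.
\]
\end{proposition}

The proof is given in Appendix \ref{app:bounds}. This is a continuous version of the equality between influences and first order Fourier coefficients of monotone Boolean functions (\cite{odonnell}).

For rare monotone failures, the one-at-a-time curves therefore determine the total indices almost exactly, although these include all the interactions. The first order indices, in contrast, inherit the whole ambiguity of $P$.

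\section{Discussion}\label{sec:disc}

\subsection{Conclusion on the method}
For a monotone model with few inputs, the DMBRSI nearly determine the probability by which they were normalised, and Proposition \ref{prop:main} measures what is lost. The bounds are not meant to replace a direct estimate when a complete Monte Carlo sample is at hand. They can be used when only failure points are available, or to check a reported probability against a reported sensitivity analysis.

\subsection{Stability}
Proposition \ref{prop:twins} relies on inverting a Laplace transform, which is unstable. In practice $s_i$ and $D_i$ should be estimated from the failure points, and the resulting bounds carry a sampling error. The lower bounds on $\R_d(L)$ are not affected by this issue, because they hold for exact curves and for all perturbations of one input.

\subsection{Further work}
Three problems are left open.
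\begin{itemize}
\item For fixed $d\geq3$, we do not know whether $\R_d(L)/L^{d-2}$ converges. Its upper limit is at most $d^{2-d}$.
\item Our twins are finite unions of orthants. The ambiguity might be smaller for monotone domains that are also convex in the standard Gaussian space.
\item Perturbing several inputs together reveals marginals of higher dimension. The proof of Lemma \ref{lem:sum} shows that those of dimension $d-1$ determine $P$. The exact order of the ambiguity in the intermediate cases is not known to us.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{anantharam} V. Anantharam and S. Verd\'u. Bits through queues. \emph{IEEE Trans. Inform. Theory}, 42:4--18, 1996.

\bibitem{block} H. W. Block and T. H. Savits. Multivariate increasing failure rate average distributions. \emph{Ann. Probab.}, 8:793--801, 1980.

\bibitem{bousquet} N. Bousquet. Accelerated Monte Carlo estimation of exceedance probabilities under monotonicity constraints. \emph{Ann. Fac. Sci. Toulouse Math.}, 21:557--591, 2012.

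\bibitem{cover} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{dupuis} P. Dupuis, M. A. Katsoulakis, Y. Pantazis and L. Rey-Bellet. Sensitivity analysis for rare events based on R\'enyi divergence. \emph{Ann. Appl. Probab.}, 30, 2020. arXiv:1805.06917.

\bibitem{ehre} M. Ehre, I. Papaioannou and D. Straub. Variance-based reliability sensitivity with dependent inputs using failure samples. arXiv:2306.10279, 2023.

\bibitem{fishburn} P. C. Fishburn, J. C. Lagarias, J. A. Reeds and L. A. Shepp. Sets uniquely determined by projections on axes I. Continuous case. \emph{SIAM J. Appl. Math.}, 50:288--306, 1990.

\bibitem{gauchy} C. Gauchy, J. Stenger, R. Sueur and B. Iooss. An information geometry approach to robustness analysis for the uncertainty quantification of computer codes. \emph{Technometrics}, 64, 2022. arXiv:2008.03060.

\bibitem{gross} O. Gross and R. Wagner. A continuous Colonel Blotto game. RAND Research Memorandum RM-408, 1950.

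\bibitem{gutmann} S. Gutmann, J. H. B. Kemperman, J. A. Reeds and L. A. Shepp. Existence of probability measures with given marginals. \emph{Ann. Probab.}, 19:1781--1797, 1991.

\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{kahn} J. Kahn and G. Kalai. Thresholds and expectation thresholds. \emph{Combin. Probab. Comput.}, 16:495--502, 2007.

\bibitem{kemperman} J. H. B. Kemperman. Sets of uniqueness and systems of inequalities having a unique solution. \emph{Pacific J. Math.}, 148(2), 1991.

\bibitem{ketema} B. B. Ketema, N. Bousquet, F. Costantino, F. Gamboa, B. Iooss and R. Sueur. Fisher-Rao distance between truncated distributions and robustness analysis in uncertainty quantification. arXiv:2407.21542, 2024.

\bibitem{lemaitre} P. Lema\^itre, E. Sergienko, A. Arnaud, N. Bousquet, F. Gamboa and B. Iooss. Density modification based reliability sensitivity analysis. \emph{J. Stat. Comput. Simul.}, 85:1200--1223, 2015. arXiv:1210.1074.

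\bibitem{li} L. Li, I. Papaioannou and D. Straub. Global reliability sensitivity estimation based on failure samples. \emph{Structural Safety}, 81, 2019.

\bibitem{lorentz} G. G. Lorentz. A problem of plane measure. \emph{Amer. J. Math.}, 71:417--426, 1949.

\bibitem{marr} A. M. Marr and W. D. Wallis. \emph{Magic Graphs}. Birkh\"auser, 2nd edition, 2013.

\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{perrin} G. Perrin and G. Defaux. Efficient evaluation of reliability-oriented sensitivity indices. \emph{J. Sci. Comput.}, 79, 2019.

\bibitem{yang} F. Yang and K. H. Yang. Multidimensional monotonicity and economic applications. arXiv:2502.18876, 2025.

\end{thebibliography}

\section*{Appendices}
\appendix

\section{Proofs of the bounds}\label{app:bounds}

\subsection{Proof of Lemma \ref{lem:sum}}
We use the chain rule argument that underlies Han's inequalities (\cite{cover}). Let $\mathbf{Z}$ have the law of $\mathbf{Y}$ given failure. For $J\subset\{1,\dots,d\}$, let $D_J$ be the KL divergence of the law of $\mathbf{Z}_J$ from that of $\mathbf{Y}_J$. These numbers are finite, with $D_\emptyset=0$, $D_{\{i\}}=D_i$ and $D_{\{1,\dots,d\}}=\log(1/P)$. For $i\notin J$,
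\[
D_{J\cup\{i\}}-D_J=\E\big[KL\big(\mathcal{L}(Z_i\mid\mathbf{Z}_J),\mathcal{L}(Y_i)\big)\big].
\]
By convexity of the divergence, this increment is nondecreasing in $J$.

Suppose that $J$ contains every index except $i$. The section of the failure domain at $\mathbf{Z}_J$ is a half-line with some left endpoint $\tau\geq0$. Given $\mathbf{Z}_J$, the variable $Z_i$ is then $\tau$ plus a standard exponential variable. This law has mean $\tau+1$ and divergence $\tau$, so the increment equals $\E\tau=s_i$. Consequently, for all $J$ and $i\notin J$,
\[
D_i\leq D_{J\cup\{i\}}-D_J\leq s_i .
\]
Equality holds on the left for empty $J$, and on the right for the largest $J$.

Write $\log(1/P)$ as a sum of $d$ increments, adding the indices one by one. Adding $j$ last gives the left side of (\ref{eq:sum}), and adding $j$ first gives the right side. Finally, $Z_i$ has mean $1+s_i$, and the hazard shift minimises the divergence under this constraint. Hence $D_i\geq I(s_i)$.

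\subsection{Proof of Proposition \ref{prop:bounds}}
The inequalities $\underline P\leq P\leq\overline P$ are (\ref{eq:sum}) for an index with $h_j=h^*$. Put $H=\sum_ih_i$. Since $0\leq h_i\leq\log(1+s_i)$, Jensen's inequality gives $H\leq d\log(1+\bar s)$. As $h^*\geq H/d$,
\begin{align*}
\log(\overline P/\underline P)&=H-2h^*\leq(d-2)\log(1+\bar s),\\
\log(1/\overline P)&=d\bar s-(H-h^*)\geq d\bar s-(d-1)\log(1+\bar s).
\end{align*}
The second line and $h^*\geq0$ prove (\ref{eq:slopes}). The left side of (\ref{eq:sigma}) is increasing in $\sigma$, so the second line also gives $\bar s\leq\sigma$.

\subsection{Proof of Proposition \ref{prop:sobol}}
Let $\pi$ be the probability of failure given all inputs except $X_i$. Up to a null set, failure is the event $\{e^{-Y_i}\leq\pi\}$, where $e^{-Y_i}$ is uniform and independent of $\pi$. For $\delta=-1/2$, the likelihood ratio (\ref{eq:hazard}) is $2e^{-Y_i}$. Thus $P_{i\delta}=\E[\pi^2]\leq P$, and
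\[
P(1-P)S_{T_i}=\E[\pi(1-\pi)]=P-P_{i\delta}.
\]
We conclude with $P_{i\delta}/P=1/(1+|S_{i\delta}|)$.

\section{Construction of twins in fixed dimension}\label{app:fixed}

\subsection{Reduction to a grid}\label{app:grid}
Let $\mathcal{E}$ be a finite interval of integers and let $w_1,\dots,w_d$ be positive functions on $\mathcal{E}$. Cut the range of $X_i$ into consecutive cells, labelled by $\mathcal{E}$, with probabilities proportional to $w_i$. Let $\xi_i$ be the label of $X_i$. An increasing subset of $\mathcal{E}^d$ defines a monotone domain, for which $q_i/f_i$ is constant on each cell. Two such subsets $A$ and $B$ are therefore twins if and only if
\begin{equation}\label{eq:gridtwins}
\Pb(\xi_i=k\mid A)=\Pb(\xi_i=k\mid B)\qquad\text{for all } i \text{ and } k.
\end{equation}
In both constructions we fix $A$ and $B$, and then solve (\ref{eq:gridtwins}) for the weights.

In the rest of this appendix, $d\geq3$ is fixed, $\mathcal{E}=\{-n,\dots,n\}$ and $N=2n+1$. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $d$, while $o(1)$ refers to $n\to\infty$. Put $\ell(y)=\sum_iy_i$ and $\Lambda_t=\{y\in\mathcal{E}^d:\ell(y)=t\}$. A \emph{slab} is a set $\{y_i=k\}$. It contains at most $N^{d-2}$ points of each $\Lambda_t$.

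We work with arrays $g=(g_i(k))_{i\leq d,\,k\in\mathcal{E}}$, using the sup norm and the Euclidean norm $\|g\|_2^2=N^{-1}\sum_{i,k}g_i(k)^2$. Let $u_i(k)=k/n$. Let $V$ be the space of arrays that are orthogonal to $u$ and satisfy $\sum_kg_i(k)=0$ for each $i$. Its orthogonal complement has an orthogonal basis of $d+1$ arrays, each with sup norm $1$ and Euclidean norm at least $1$. The orthogonal projection $\pr$ onto $V$ therefore satisfies $\|\pr g\|_\infty\leq C\|g\|_\infty$.

To a probability $\mu$ on $\Lambda_0$ we associate the symmetric operator
\[
(\Pi_\mu g)_i(k)=N\sum_{j\neq i}\sum_{l\in\mathcal{E}}\mu(y_i=k,\,y_j=l)\,g_j(l).
\]
If $\mu$ has uniform marginals, then $\Pi_\mu u=-u$, and $\Pi_\mu$ preserves the space of arrays that do not depend on $k$. In that case $\Pi_\mu V\subset V$.

\subsection{A dense set and a sparse set of corners}

\begin{lemma}\label{lem:mu}
There is $\kappa<1$, depending only on $d$, with the following property. For large $n$ there is a probability $\mu$ on $\Lambda_0$ with uniform marginals such that $\mu(y)\leq2^{d-2}N^{1-d}$ for all $y$, and $\|\Pi_\mu g\|_2\leq\kappa\|g\|_2$ for all $g\in V$.
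\end{lemma}

\paragraph*{Proof}
We start from a discrete form of the hexagonal distribution of Gross and Wagner \cite{gross}. For $a,b\in\mathcal{E}$, set
\[
K(a,b)=\frac{\max(|a|,|b|,|a+b|)}{n(n+1)}\,\1_{\{|a+b|\leq n\}} .
\]
Since $|a|(|a|+1)+2\sum_{r=|a|+1}^nr=n(n+1)$, the symmetric matrix $K$ is stochastic. The law that gives mass $K(a,b)/N$ to $(a,b,-a-b)$ is exchangeable and has uniform marginals. By exchangeability, the identity function is an eigenvector of $K$ with eigenvalue $-1/2$.

The matrix $K$ commutes with the reflection $R$ of $\mathcal{E}$. Riemann sums give
\[
\tr K^2\to\int_0^1r^2\,6r\,dr=\frac32,\qquad
\tr(K^2R)\to\iint_{|a|+|b|\leq1}(|a|+|b|)\max(|a|,|b|)\,da\,db=\frac34 .
\]
The sum of the squared eigenvalues thus tends to $9/8$ on even functions and to $3/8$ on odd functions. Removing the eigenvalues $1$ and $-1/2$ leaves $1/8$ in each case. For large $n$, all the other eigenvalues have modulus at most $3/8$.

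Fix a tree with $d$ leaves and $d-2$ internal vertices of degree three. Label its edges by elements of $\mathcal{E}$ so that the three labels at each internal vertex $v$ add up to zero. Give this labelling the mass $N^{-1}\prod_vK(a_v,b_v)$, where $a_v,b_v$ are any two of the labels at $v$. Exploring the tree from an arbitrary edge shows that this defines a probability, that each label is uniform, and that the labels along a path form a Markov chain with kernel $K$.

Give signs $\pm1$ to the internal vertices, with opposite signs for neighbours. Let $y_i$ be the label of the edge at leaf $i$, multiplied by the sign of the adjacent vertex, and let $\mu$ be the law of $y$. The signed sum of the vertex relations reads $\ell(y)=0$. Since $y$ determines all the labels, $\mu(y)\leq N^{-1}(n+1)^{2-d}\leq 2^{d-2}N^{1-d}$.

For $i\neq j$, let $r_{ij}\geq1$ be the number of internal vertices between leaves $i$ and $j$. The $(i,j)$ block of $\Pi_\mu$ is $K^{r_{ij}}R^{r_{ij}-1}$. Let $W_{ij}=2^{-r_{ij}}$ and $W_{ii}=0$. The symmetric matrix $W$ is stochastic, because $W_{ij}$ is the probability that a non-backtracking walk from leaf $i$ ends at leaf $j$. As $d\geq3$, the matrix $W^2$ has positive entries. Hence $W$ has norm $\kappa_0<1$ on vectors with zero sum.

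In a common eigenbasis of $K$ and $R$, the operator $\Pi_\mu$ splits into $d\times d$ matrices. The constant function does not contribute to $V$. The identity function gives the matrix $-W$, and orthogonality to $u$ restricts it to vectors with zero sum. Every other eigenvector gives a matrix whose off-diagonal entries have modulus at most $(3/8)^{r_{ij}}\leq\frac34W_{ij}$ and whose diagonal is zero. We may take $\kappa=\max(\kappa_0,3/4)$. \hfill$\square$

\paragraph*{The dense set}
Choosing $y_1,\dots,y_{d-1}$ in $[-n/d,n/d]$ shows that $|\Lambda_1|\geq c_1N^{d-1}$ for large $n$, with $c_1=c_1(d)>0$. Put $\theta=\min(2^{2-d},c_1/(4d))$. Form $A_0\subset\Lambda_0$ by keeping each $y$ independently with probability $\theta N^{d-1}\mu(y)\leq1$, and let $\alpha$ be the uniform law on $A_0$.

The number of points of $A_0$ in a slab has mean $\theta N^{d-2}\geq\theta N$. By Chernoff's inequality, these $dN$ numbers are all $(1+o(1))\theta N^{d-2}$ with probability tending to one.

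For $i\neq j$, let $\Delta_{kl}$ be the centred number of points of $A_0$ with $y_i=k$ and $y_j=l$, divided by $\theta N^{d-2}$. The entries of the matrix $\Delta$ are independent, centred and bounded by $1/(\theta N)$. Hence
\[
\E\|\Delta\|_{2\to2}^4\leq\E\tr\big[(\Delta\Delta^T)^2\big]\leq2N^3(\theta N)^{-4}\to0 .
\]
The $(i,j)$ block of $\Pi_\alpha$ is obtained from that of $\Pi_\mu$ by adding $\Delta$ and multiplying by $\theta N^{d-1}/|A_0|$. We can therefore fix $A_0$ so that
\begin{equation}\label{eq:A0}
|A_0|\sim\theta N^{d-1},\qquad\max_{i,k}|N\alpha(y_i=k)-1|\to0,\qquad\|\Pi_\alpha-\Pi_\mu\|_{2\to2}\to0 .
\end{equation}
In particular, $|\Lambda_1|\geq3d|A_0|$ for large $n$.

\paragraph*{The sparse set}
Let $B_0\subset\Lambda_0$ have exactly one point in each slab. Such sets are known as Kotzig arrays (\cite{marr}). For even $d$, take the points $(k,-k,\dots,k,-k)$, $k\in\mathcal{E}$. For odd $d$, begin with $(k,k+n,-2k-n)$ if $k\leq0$ and with $(k,k-n-1,n+1-2k)$ if $k\geq1$, then append pairs $(k,-k)$.

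Let $\beta$ be the uniform law on $B_0$. Then $\Pi_\beta$ is a direct sum of $N$ copies of $J_d-\mathrm{Id}$, where $J_d$ is the $d\times d$ matrix of ones. The inverse of this block is $J_d/(d-1)-\mathrm{Id}$. It follows that $\|g\|_2\leq\|\Pi_\beta g\|_2$ and $\|g\|_\infty\leq2\|\Pi_\beta g\|_\infty$.

\begin{lemma}\label{lem:T}
For large $n$, the operator $T=\pr\circ(\Pi_\alpha-\Pi_\beta)$ is invertible on $V$, and $\|T^{-1}g\|_\infty\leq C\|g\|_\infty$.
\end{lemma}

\paragraph*{Proof}
Let $g\in V$. Both $\Pi_\mu$ and $\Pi_\beta$ preserve $V$, so Lemma \ref{lem:mu} and (\ref{eq:A0}) give $\|Tg\|_2\geq(1-\kappa-o(1))\|g\|_2$. The entries of $\Pi_\alpha$ are at most $N^{d-2}/|A_0|=O(1/N)$, so $\|\Pi_\alpha g\|_\infty\leq C\|g\|_2$. From $\Pi_\beta g=\pr\Pi_\alpha g-Tg$ we obtain
\[
\|g\|_\infty\leq C\|g\|_2+2\|Tg\|_\infty\leq C\|Tg\|_\infty. \qquad\square
\]

\subsection{Proof of Proposition \ref{prop:main}(ii)}

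Lemma \ref{lem:T} will solve (\ref{eq:gridtwins}) in every direction except $u$. To control this last direction, we add to $A_0$ some points above and below $\Lambda_0$.

\paragraph*{The two domains}
Let $M$ be an odd integer and $\eta=M^{-1/3}$. We take $M$ large in terms of $d$, and then $n$ large in terms of $d$ and $M$. Set
\[
A_-=\{y\in\Lambda_{-1}:\ y_1\equiv y_2 \bmod M\}.
\]
The count used for $\Lambda_1$ gives $|A_-|\geq c\eta^3N^{d-1}$. Each slab $\{y_i=k\}$ contains at most $\lceil N/M\rceil N^{d-3}\leq2\eta^3N^{d-2}$ points of $A_-$. For $i\leq2$ this is immediate. For $i\geq3$, fixing $y_3,\dots,y_d$ fixes $2y_1$ modulo $M$, and $M$ is odd.

Let $A'$ be the set of points of $\Lambda_0$ lying above a point of $A_-$ in the coordinatewise order. It is covered by $d$ translates of $A_-$, so it has $O(\eta^3N^{d-2})$ points in each slab. Our two increasing sets are
\[
A=A_-\cup A'\cup A_0\cup\{\ell\geq1\},\qquad B=\{y\in\mathcal{E}^d:\ y\geq b\text{ for some }b\in B_0\}.
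\]
We look for weights $w_i(k)=\rho^ke^{g_i(k)}$, with $(g,\rho)$ in the compact convex set
\[
\mathcal{C}=\{g\in V:\|g\|_\infty\leq\sqrt\eta\}\times[\eta^2,\eta].
\]
A point $y$ then has weight $w(y)=\rho^{\ell(y)}\exp\big(\sum_ig_i(y_i)\big)$. We must find a zero of the continuous array
\[
\Phi_i(k)=N\big[\Pb(\xi_i=k\mid A)-\Pb(\xi_i=k\mid B)\big].
\]

\paragraph*{The directions in $V$}
In any slab, the weight of $A\setminus A_0$ is $O\big((\rho+\eta^3/\rho)N^{d-2}\big)=O(\eta N^{d-2})$. A point of $B\setminus B_0$ has the form $b+v$, with $b\in B_0$ and $v\in\mathbb{Z}_{\geq 0}^d\setminus\{0\}$. For each $v$, at most one such point lies in a given slab. The weight of $B\setminus B_0$ in a slab is therefore $O\big((1-\rho)^{-d}-1\big)=O(\eta)$.

Replacing $A,B$ by $A_0,B_0$ thus changes each entry of $\Phi$ by $O(\eta)$. On $\Lambda_0$ one has $w(y)=1+\sum_ig_i(y_i)+O(\eta)$. Using (\ref{eq:A0}) and $\sum_kg_i(k)=0$, we get for large $n$
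\[
N\,\Pb(\xi_i=k\mid A_0)=1+g_i(k)+(\Pi_\alpha g)_i(k)+O(\eta).
\]
The same holds for $B_0$ and $\beta$. Hence $\|\Phi-(\Pi_\alpha-\Pi_\beta)g\|_\infty=O(\eta)$ on $\mathcal{C}$. By Lemma \ref{lem:T}, if $\eta$ is small enough,
\begin{equation}\label{eq:selfmap}
\|g-T^{-1}\pr\Phi\|_\infty\leq C\eta\leq\sqrt\eta .
\end{equation}

\paragraph*{The direction $u$}
The scalar product of $\Phi$ and $u$ equals $\phi/n$, where $\phi=\E[\ell(\xi)\mid A]-\E[\ell(\xi)\mid B]$. We check that $\phi$ has opposite signs at the two ends of the range of $\rho$, for every admissible $g$, when $\eta$ is small.

If $\rho=\eta^2$, then $\sum_{y\in A}\ell(y)w(y)\leq(-c\eta+C\eta^2)N^{d-1}<0$. Since $\ell\geq0$ on $B$, we have $\phi<0$.

If $\rho=\eta$, then $A$ has weight $(1+O(\sqrt\eta))|A_0|$ and $A_-$ has weight $O(\eta^2N^{d-1})$. Since $|\Lambda_1|\geq3d|A_0|$,
\[
\E[\ell(\xi)\mid A]\geq3d\eta\,(1-C\sqrt\eta),\qquad
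\E[\ell(\xi)\mid B]\leq e^{2d\sqrt\eta}\sum_{v\in\mathbb{Z}_{\geq0}^d}\ell(v)\eta^{\ell(v)}\leq d\eta\,(1+C\sqrt\eta).
\]
Thus $\phi>0$.

\paragraph*{Conclusion}
Let $\rho'$ be the point of $[\eta^2,\eta]$ nearest to $\rho-\phi$. By (\ref{eq:selfmap}), the continuous map $(g,\rho)\mapsto(g-T^{-1}\pr\Phi,\ \rho')$ sends $\mathcal{C}$ into itself. It has a fixed point by Brouwer's theorem, and there $\pr\Phi=0$.

At this point, $\phi>0$ would force $\rho=\eta^2$, and $\phi<0$ would force $\rho=\eta$. Both contradict the signs just found, so $\phi=0$. Since $\sum_k\Phi_i(k)=0$ always holds, $\Phi=0$. The domains $A$ and $B$ are twins.

For these weights, with $M$ now fixed in terms of $d$,
\[
\frac{P_A}{P_B}=(1+O(\sqrt\eta))\frac{|A_0|}{N}\geq cN^{d-2},\qquad
P_A=\frac{\sum_{y\in A}w(y)}{\prod_i\sum_kw_i(k)}\geq c\rho^{dn}\geq e^{-Cn}.
\]
Taking $n=\lfloor L/C\rfloor$ proves (ii) for large $L$. Since $\R_d(L)\geq1$, decreasing $c_d$ covers the remaining values.

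\section{Construction of twins in growing dimension}\label{app:large}

\subsection{A symmetric construction}

\begin{lemma}\label{lem:large}
Let $d\to\infty$, and let $s\in(0,s_{\max}]$ vary with $d$ so that $s\sqrt d\to\infty$, where $s_{\max}$ is fixed. For each $\varepsilon\in(0,1)$ and all large $d$, there are monotone twins with
\[
\log(1/P_A)\leq(1+\varepsilon)\,d\,I(s),\qquad\log(1/P_B)\geq(1-\varepsilon)\,d\,s .
\]
\end{lemma}

The construction is suggested by a fact used for the exponential noise channel (\cite{anantharam}). An exponential variable of mean $1+s$ is the sum of a standard exponential variable and an independent nonnegative variable of mean $s$. The domain $A$ produces this marginal by a tilt, and the domain $B$ produces it by a translation.

\paragraph*{The two domains}
Fix $\tau>0$ and an integer $m\geq 2$ such that
\begin{equation}\label{eq:taum}
e^{-\tau}\big(1-e^{-m\tau/(1+s_{\max})}\big)\geq1-\varepsilon/2 .
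\end{equation}
Constants now depend only on $s_{\max}$, $\tau$ and $m$. We use the reduction of Appendix \ref{app:grid} with $\mathcal{E}=\{0,\dots,m\}$.

For $p\in(0,1)^m$, let the labels be independent under $\Pb_p$, with common law $w_p$ defined by $\Pb_p(\xi_i\geq k\mid\xi_i\geq k-1)=p_k$. Put $\bar p=e^{-\tau}$ and $\tilde p=e^{-\tau/(1+s)}$, and use the same symbols for the corresponding constant vectors. The unknown $p$ ranges over the cube $\mathcal{Q}=\{\max_k|p_k-\bar p|\leq\eta s\}$, where $\eta>0$ is small and fixed before $d$ grows. All estimates below are uniform on $\mathcal{Q}$.

Let $N_k=\#\{i:\xi_i\geq k\}$ and $a_k=d\tilde p^{\,k}$ for $0\leq k\leq m$. For $k\geq1$, set
\[
b_k^0=a_{k-1}\frac{\tilde p-\bar p}{1-\bar p},\qquad b_k=\lfloor b_k^0\rfloor .
\]
Then $d\geq b_1\geq\dots\geq b_m\geq0$. Choose $y^*\in\mathcal{E}^d$ having, for each $k$, exactly $b_k$ coordinates greater than or equal to $k$. Let $O_1=\{\xi\geq y^*\}$, and let $O_1,\dots,O_d$ be its images under the cyclic shifts of the coordinates. Define
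\[
A=\{N_k\geq a_k\text{ for all }k\},\qquad B=O_1\cup\dots\cup O_d .
\]
Both sets are increasing and invariant under cyclic shifts. They are therefore twins as soon as $\E_p[N_k\mid A]=\E_p[N_k\mid B]$ for $k=1,\dots,m$.

\paragraph*{Conditioning on $A$}
The log-likelihood ratio is affine in $(N_1,\dots,N_m)$, and $\E_{\tilde p}N_k=a_k$. With $\mathcal{K}=d\,KL(w_{\tilde p},w_p)$, we thus have
\begin{equation}\label{eq:lr}
\frac{\Pb_p(\xi)}{\Pb_{\tilde p}(\xi)}=\exp\Big(-\mathcal{K}-\sum_{k=1}^m\lambda_k(N_k-a_k)\Big),
\end{equation}
where $\lambda_k$ is the increment of $\log(w_{\tilde p}/w_p)$ from $k-1$ to $k$. At $p=\bar p$,
\[
\lambda_k=\frac{\tau s}{1+s}\quad(k<m),\qquad\lambda_m=\frac{\tau s}{1+s}+\log\frac{1-\bar p}{1-\tilde p}.
\]
Moving $p$ in $\mathcal{Q}$ changes these numbers by $O(\eta s)$. For small $\eta$, therefore, $cs\leq\lambda_k\leq Cs$.

The number $\tilde p$ stays in a compact subset of $(0,1)$. By the multinomial central limit theorem, the event that $0\leq N_k-a_k\leq\sqrt d$ for all $k$ has $\Pb_{\tilde p}$-probability at least $c$ for large $d$. Let $U=\sum_k(N_k-a_k)$. From (\ref{eq:lr}),
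\[
\Pb_p(A)\geq c\,e^{-\mathcal{K}-Cs\sqrt d},\qquad\Pb_p(A\cap\{U\geq t\})\leq e^{-\mathcal{K}-cst}.
\]
It follows that $\E_p[U\mid A]\leq C(\sqrt d+1/s)$. All the terms of $U$ are nonnegative on $A$, so
\begin{equation}\label{eq:condA}
\E_p[N_k\mid A]=a_k+O(\sqrt d).
\end{equation}

The laws $w_{\tilde p}$ and $w_{\bar p}$ are the images of the exponential laws of means $1+s$ and $1$ under $y\mapsto\min(\lfloor y/\tau\rfloor,m)$. Hence $KL(w_{\tilde p},w_{\bar p})\leq I(s)$. The derivative of $KL(w_{\tilde p},w_p)$ in $p_k$ is $\tilde p^{\,k-1}(p_k-\tilde p)/(p_k(1-p_k))$, which is $O(s)$ on $\mathcal{Q}$. Since $I(s)\geq cs^2$ and $s\sqrt d\to\infty$,
\begin{equation}\label{eq:probA}
\log\frac1{\Pb_p(A)}\leq d\,I(s)+C\eta ds^2+Cs\sqrt d\leq\big(1+C\eta+o(1)\big)\,d\,I(s).
\end{equation}

\paragraph*{Conditioning on $B$}
The numbers $x_k=\E_p[N_k\mid O_j]$ do not depend on $j$. Treating separately the $b_k$ coordinates that are forced to be at least $k$, we find
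\begin{equation}\label{eq:rec}
x_0=d,\qquad x_k=b_k+p_k(x_{k-1}-b_k).
\end{equation}
Harris' inequality (\cite{harris}) states that an increasing and a decreasing function of independent real variables have nonpositive covariance. Given $O_j$, the labels are independent, $N_k$ is increasing, and the complement of $O_1\cup\dots\cup O_{j-1}$ is decreasing. The mean of $N_k$ on each nonempty set $O_j\setminus(O_1\cup\dots\cup O_{j-1})$ is thus at most $x_k$. These sets partition $B$, so $\E_p[N_k\mid B]\leq x_k$.

For the reverse inequality, we apply (\ref{eq:slopes}) to $B$ and use that $O_1$ is a parallel system:
\[
\sum_is_i(B)\geq\log\frac1{\Pb_p(B)}\geq\log\frac1{\Pb_p(O_1)}-\log d=\sum_is_i(O_1)-\log d .
\]
With $\bar y_k=\E_p[Y_1\mid\xi_1=k]$, this reads
\[
\sum_{k=1}^m(\bar y_k-\bar y_{k-1})\big(x_k-\E_p[N_k\mid B]\big)\leq\log d .
\]
In the variable $Y_1$, cell $k-1$ has length $\log(1/p_k)$ and carries a decreasing density. Hence $\bar y_k-\bar y_{k-1}\geq\frac12\log(1/p_k)\geq c$. Every term of the sum is nonnegative, so
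\begin{equation}\label{eq:condB}
\E_p[N_k\mid B]=x_k+O(\log d).
\end{equation}

Next, $\log(1/\Pb_p(O_1))=\sum_kb_k\log(1/p_k)$. The inequalities $\tilde p-\bar p\geq e^{-\tau}\tau s/(1+s)$, $1-\bar p\leq\tau$ and $1-\tilde p\leq\tau/(1+s)$, together with (\ref{eq:taum}), give
\[
\tau\sum_{k=1}^mb_k^0=d\tau\,\frac{(\tilde p-\bar p)(1-\tilde p^{\,m})}{(1-\bar p)(1-\tilde p)}\geq(1-\varepsilon/2)\,ds .
\]
Since $\log d=o(ds)$, we obtain
\begin{equation}\label{eq:probB}
\log\frac1{\Pb_p(B)}\geq\big(1-\varepsilon/2-C\eta-o(1)\big)\,ds .
\end{equation}

\paragraph*{End of the proof of Lemma \ref{lem:large}}
Put $t_k=x_k+\E_p[N_k\mid A]-\E_p[N_k\mid B]$, so that $t_0=d$, and define
\[
\Psi_k(p)=\frac{t_k-b_k}{t_{k-1}-b_k},\qquad k=1,\dots,m.
\]
By (\ref{eq:condA}) and (\ref{eq:condB}), $t_k=a_k+O(\sqrt d)$. The definition of $b_k^0$ gives
\[
a_k-b_k^0=\bar p\,(a_{k-1}-b_k^0),\qquad a_{k-1}-b_k^0=a_{k-1}\frac{1-\tilde p}{1-\bar p}\geq cd .
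\]
Hence $\Psi$ is continuous on $\mathcal{Q}$ and $\Psi_k(p)=\bar p+O(d^{-1/2})$. Because $s\sqrt d\to\infty$, it maps $\mathcal{Q}$ into itself for large $d$, and it has a fixed point by Brouwer's theorem.

At this point $(t_k)$ satisfies the recursion (\ref{eq:rec}), so $t_k=x_k$ for all $k$. The domains $A$ and $B$ are therefore twins. For small enough $\eta$, (\ref{eq:probA}) and (\ref{eq:probB}) give the stated inequalities. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:main}(iii)}
By part (i), the quotient is at most $1$. It is enough to show that its lower limit is at least $1$ along every sequence $(d,L)$ with $d\geq3$ and $L\to\infty$. After passing to a subsequence, we are in one of three cases. In the first two, $L/d\to\infty$ and $\log(1+\sigma)\sim\log(L/d)$.

\paragraph*{The dimension is constant}
The claim follows from part (ii).

\paragraph*{Both $d$ and $L/d$ tend to infinity}
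Cartesian products of twins are twins, and adding inactive inputs preserves twins. Fix $d_0\geq3$ and let $r=\lfloor d/d_0\rfloor$. By part (ii),
\[
\R_d(L)\geq\R_{d_0}(L/r)^r\geq\big(c_{d_0}(L/d)^{d_0-2}\big)^r .
\]
The lower limit of the quotient is thus at least $1-2/d_0$, and $d_0$ is arbitrary.

\paragraph*{The ratio $L/d$ is bounded}
Then $d\to\infty$ and $\sigma$ is bounded. By (\ref{eq:sigma}), $d\,I(\sigma)=L-\log(1+\sigma)\to\infty$, so $\sigma\sqrt d\to\infty$. Apply Lemma \ref{lem:large} with $s=\sigma/(1+\varepsilon)$. By convexity, $(1+\varepsilon)I(s)\leq I(\sigma)$, so $P_A\geq e^{-dI(\sigma)}\geq e^{-L}$. Therefore
\[
\log\R_d(L)\geq\frac{1-\varepsilon}{1+\varepsilon}\,d\sigma-d\,I(\sigma)\geq d\log(1+\sigma)-2\varepsilon d\sigma .
\]
Since $\sigma/\log(1+\sigma)$ is bounded and $\varepsilon$ is arbitrary, the proof is complete.

\end{document}
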